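# On the Model Size Saved by Randomized Ensembles Under Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) answers each query with one randomly drawn member, in the hope that small members can match the robustness of a large model. We ask: *"How much smaller can the members be?"* Measure the size $N$ of a classifier by its number of polyhedral cells. Consider any smooth binary problem in $\mathbb R^d$, $d\ge3$, with a compact nondegenerate Bayes boundary, and any sufficiently small $\ell_2$ attack radius. We prove that the best equiprobable REC with $M$ members of size $N$ has excess adversarial risk of order
$$N^{-2/(d-1)}/M+N^{-4/(d-1)},$$
up to a power of $\log M$ in the first term. Without an adversary, only the second term remains. Thus *robustness squares the size that a single classifier needs, and randomization removes this cost*. For $d\ge4$, we also show that non-uniform sampling can reduce the required number of members exponentially.

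## 1. Introduction

Dbouk & Shanbhag (2023) observed that RECs of small networks compete with much more expensive deterministic models. They also proved that an REC of $M$ members, each of adversarial risk $\eta$, has risk at least $\eta/M$, and noted that trained ensembles stay far from this limit.

Their theory treats members as arbitrary functions, so it cannot explain a saving in size. Indeed, for binary problems without a size constraint, randomization gains nothing over the best deterministic classifier (Gnecco Heredia et al., 2023). We therefore study the *excess* over the optimal adversarial risk, as a function of member size and ensemble size.

**Contributions.** We determine this function for equiprobable sampling, up to logarithms (Theorem 1). The result holds for every distribution satisfying a standard smoothness condition. It shows that the factor $1/M$ is essentially attained by the excess risk, until the non-adversarial rate is reached. We then prove a lower bound for arbitrary sampling probabilities (Theorem 2), and show that $O(\log N)$ unequally weighted members improve the single-classifier exponent when $d\ge4$ (Theorem 3). The near-optimal equiprobable ensembles come from a dithering algorithm (Section 5).

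## 2. Background and Related Work

**Randomized Ensembles.** Pinot et al. (2020) and Meunier et al. (2021) study RECs as mixed strategies. Dbouk & Shanbhag (2023) characterize when two given members benefit from mixing. Gnecco Heredia et al. (2023) extend that criterion to arbitrary families, exhibit large gains on point-mass data, and compare a mixture with its level sets, a device we also use. We know of no earlier approximation rate for RECs on smooth data.

**Optimal Robust Classifiers.** Optimal adversarial risks can be certified by transporting the classes toward each other (Bhagoji et al., 2019; Pydi & Jog, 2020). García Trillos & Murray (2022) derive the equation satisfied by a smooth optimal boundary and verify optimality by transport. Bungert et al. (2023) express the effect of the adversary as a nonlocal perimeter. Our auxiliary Proposition 1 follows these ideas.

**Size and Robustness.** Bubeck & Sellke (2021) and Li et al. (2022) show that robustness can require large deterministic models, for interpolation and for worst-case separated data respectively. The rate $N^{-2/(d-1)}$ is classical for approximating convex bodies by polytopes (Dudley, 1974). Our lower bounds must also cover non-convex members whose errors cancel.

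## 3. Preliminaries & Problem Setup

**Notation.** Let $d\ge3$ and $m=d-1$. Labels lie in $\{0,1\}$, and $\rho_y(x)$ is the joint density of $(x,y)$. Let $B(x)$ be the closed Euclidean ball of radius $\epsilon$ around $x$. An REC with members $f_1,\dots,f_M$ and sampling probability $\boldsymbol\alpha$ outputs 1 with probability $F(x)=\sum_i\alpha_if_i(x)$. Its adversarial risk is
$$\eta(F)=\int\rho_0(x)\sup_{B(x)}F\,dx+\int\rho_1(x)\Big(1-\inf_{B(x)}F\Big)dx .$$
Let $\eta^*$ be the infimum over all Borel $F:\mathbb R^d\to[0,1]$.

**Definition 1.** A classifier has *size* $N$ if it is constant on each cell of a partition of $\mathbb R^d$ into at most $N$ convex polyhedra (finite intersections of open or closed half-spaces). We write $\mathcal E(N,M)$ for the infimum of $\eta(F)-\eta^*$ over equiprobable RECs with $M$ members of size $N$.

Oblique decision trees with $N$ leaves and nearest-neighbor rules with $N$ prototypes have size $N$. A ReLU network with $N$ activation patterns has size $2N$.

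**Assumption 1.** The densities are positive and $C^\infty$. The set $\{\rho_1\ge\rho_0\}$ is compact and nonempty, and $\nabla\rho_0\ne\nabla\rho_1$ wherever $\rho_0=\rho_1$.

For example, two equally likely Gaussian classes qualify whenever the covariance of class 0 strictly dominates that of class 1.

Assumption 1 is in force throughout, and $\epsilon$ is fixed in $[0,\epsilon_0]$, where $\epsilon_0>0$ depends on the densities. Constants $c,C>0$ may depend on $d$, $\rho_0$, $\rho_1$ and $\epsilon$, but never on $N$, $M$ or $\boldsymbol\alpha$.

## 4. The Excess Risk of a Randomized Ensemble Classifier

This section states the results. All proofs are in Appendix A.

### 4.1 Properties of the Excess Risk

**Proposition 1.** *There is a compact set $A^*$ with smooth boundary $\Sigma$ such that $f^*=\mathbb 1_{A^*}$ has risk $\eta^*$. Let $u$ be the signed distance to $\Sigma$, negative inside, and let $n=\nabla u$. For some $r>0$ and every $F$:*

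*(a) Suppose $\beta\le r/2$, $F=f^*$ on $\{|u|>\beta\}$, and $|F-G(u)|\le D$ on $\{|u|\le\beta\}$ for a nonincreasing $G$. Then $\eta(F)-\eta^*\le C(\beta^2+\beta D)$. If $\epsilon=0$, the term $\beta D$ can be dropped.*

*(b) $\displaystyle\int_{|u|<r}|u|\,|F-f^*|\le C(\eta(F)-\eta^*)$.*

*(c) For $0\le\tau\le\epsilon$,*
$$\int_{|u|<r}\Big(\sup_{B(x+(\epsilon-\tau)n(x))}F-\inf_{B(x-(\epsilon-\tau)n(x))}F\Big)dx\le C(\eta(F)-\eta^*+\tau).$$

**Intuition.** A flat facet of width $h$ misses a curved boundary by $h^2$ in position and by $h$ in direction. The error in position costs $h^4$. The adversary can exploit the error in direction, which costs $\epsilon h^2$. By (a), however, an REC avoids this second cost if its *average* vote depends only on $u$, however rough its members are.

### 4.2 Tight Bounds for Equiprobable Sampling

**Theorem 1.** *Let $0<\epsilon\le\epsilon_0$. There is $k_d$, depending only on $d$, such that for all $N,M\ge1$,*
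$$c\Big(\frac{N^{-2/m}}{M}+N^{-4/m}\Big)\le\mathcal E(N,M)\le C\Big(\frac{N^{-2/m}\log^{k_d}(2M)}{M}+N^{-4/m}\Big).$$
*For $\epsilon=0$, we have $cN^{-4/m}\le\mathcal E(N,M)\le CN^{-4/m}$.*

**Interpretation.** The following resources are necessary and sufficient for excess risk $\xi\to0$. The last entry refers to members of the stated size.

| Setting | Member size | Equiprobable members |
|---|---|---|
| No adversary | $\Theta(\xi^{-m/4})$ | $1$ |
| Adversary, single classifier | $\Theta(\xi^{-m/2})$ | $1$ |
| Adversary, REC | $\Theta(\xi^{-m/4})$ | $\widetilde\Theta(\xi^{-1/2})$ |

**Total Size.** The whole ensemble has $\widetilde O(\xi^{-(d+1)/4})$ cells. For $d\ge4$, this is polynomially fewer than any single classifier of the same risk needs.

### 4.3 Arbitrary Sampling

**Theorem 2.** *Consider any REC with members of size $N$. Then $\eta(F)-\eta^*\ge cN^{-4/m}$. If $\epsilon>0$ and the values of $F$ lie among $0=v_0<v_1<\dots<v_L=1$, then also*
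$$\eta(F)-\eta^*\ge cN^{-2/m}/L .$$

**Implications.** No ensemble beats the non-adversarial rate. Equiprobable sampling allows $L=M$, and arbitrary sampling allows $L<2^M$. Improving the exponent $2/m$ therefore takes polynomially many equiprobable members, and $\Omega(\log N)$ members under any sampling. For $d\ge4$, the latter bound is attained.

**Theorem 3.** *For every $\zeta>0$ and $N\ge2$, some REC with at most $C_\zeta\log N$ members of size $N$ has excess risk at most $C_\zeta N^{-4/(d+1)+\zeta}$.*

**The Value of Optimal Sampling.** With two members, a single member or equiprobable sampling is always optimal (Dbouk & Shanbhag, 2023, Theorem 1). Larger ensembles behave very differently. For $d\ge4$ we have $4/(d+1)>2/m$, so an equiprobable REC needs $N^{\Omega(1)}$ members to match the $O(\log N)$ members of Theorem 3.

## 5. A Dithering Algorithm for Randomized Ensembles

The construction quantizes the nonlinear part of $u$ using subtractive dither (Schuchman, 1964). Dithering makes the distribution of the quantization error the same at every input, which is what Proposition 1(a) requires.

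Fix vectors $a_1,\dots,a_J$ such that the functions $(a_j\cdot x)^2$ span the quadratic forms and the functions $(a_j\cdot x)^3$ span the cubic forms. Tile $\mathbb R^d$ by half-open dyadic cubes of small side $h$. Call a cube $Q$ *active* if $\operatorname{dist}(Q,\Sigma)\le2dh$. The cubic Taylor polynomial of $u$ at the center of an active cube can be written as
$$P_Q(x)=\ell_Q(x)+\sum_{j=1}^J\psi_{Q,j}(a_j\cdot x).$$
Here $\ell_Q$ is affine and each $\psi_{Q,j}$ has degree at most three. On the tripled cube $3Q$, we have $|\psi_{Q,j}(a_j\cdot x)|\le\beta:=Ch^2$ and $|u-P_Q|\le Ch^4$.

> **Algorithm 1** (Dithered REC)
>
> 1. Fix $M$ low-discrepancy vectors $\nu=(\nu_0,\dots,\nu_J)\in[0,1)^{J+1}$ (Lemma 3), one per member.
> 2. On input $x$, draw one of them uniformly. Let $Q$ be the cube containing $x+h\nu_0(1,\dots,1)$.
> 3. If $Q$ is inactive, output the constant value of $f^*$ on $Q$.
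> 4. Otherwise, output 1 if and only if
> $$\ell_Q(x)+\beta\sum_{j=1}^J\Big(\big\lfloor\psi_{Q,j}(a_j\cdot x)/\beta+\nu_j\big\rfloor-\nu_j\Big)\le0 .$$

**Theorem 4.** *The members in Algorithm 1 have size $Ch^{-m}$, and the excess risk is at most $C\big(h^2\log^{J+2}(2M)/M+h^4\big)$. For $\epsilon=0$ it is at most $Ch^4$. These risk bounds hold however the members label their own decision boundaries.*

By the last statement, each member's label-1 region may be replaced by its closure. This is a union of $O(h^{-m})$ closed polyhedra with $O(1)$ faces each. It therefore has the form $\{\min_k\max_j\ell_{kj}\le0\}$, which a ReLU network with $O(h^{-m})$ units implements.

## 6. Discussion

On smooth problems, a single robust classifier must approximate both the position and the direction of the optimal boundary. Members of a large REC need only approximate its position, and this saves a square root in size.

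Our results concern approximation in fixed dimension under $\ell_2$ attacks, and do not address training. The lower bounds count cells, which can greatly outnumber the parameters of a deep network. We leave open the logarithmic factor in Theorem 1, the exact rate under optimized sampling for intermediate $M$, and the case of $\ell_\infty$ attacks.

## A. Omitted Proofs and Derivations

### A.1 Proof of Proposition 1

In this subsection, constants are independent of $\epsilon$. Let $\Lambda=\log(\rho_0/\rho_1)$, and let $\Sigma_0=\{\Lambda=0\}$ have outer normal $n_0$.

**Lemma 1.** *For small $\epsilon$, there is a smooth hypersurface $\Sigma=\{x+w(x)n_0(x):x\in\Sigma_0\}$ with $\|w\|_{C^4}\le C\epsilon$ whose normal $n$ and shape operator $S$ satisfy*
$$\rho_0(x+\epsilon n)\det(I+\epsilon S)=\rho_1(x-\epsilon n)\det(I-\epsilon S)\quad\text{on }\Sigma.\tag{1}$$

*Proof.* For $\epsilon=0$, take $w=0$. Otherwise take logarithms in (1). The linearization of $\operatorname{tr}S$ at $w=0$ has principal part $-\Delta w$, where $\Delta$ is the Laplacian of $\Sigma_0$. With $a=|\nabla\Lambda|>0$, the equation becomes
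$$(a-2\epsilon\Delta)w=\mathcal N(w):=N_0(x,w)+\epsilon N_1(\epsilon,x,w,\nabla w,\nabla^2w).$$
The functions $N_0,N_1$ are smooth, and $N_0=O(w^2)$. The derivative of $N_1$ in its last argument vanishes when $\epsilon,w,\nabla w,\nabla^2w$ are zero.

Fix an integer $k>d+4$ and put $\|w\|_*=\|w\|_{H^k}+\epsilon\|w\|_{H^{k+2}}$. The equation $(a-2\epsilon\Delta)w=g$ is uniquely solvable, and testing against $w$ gives $\|w\|_{L^2}\le C\|g\|_{L^2}$. Commuting $(1-\Delta)^{j/2}$ with $a$ gives $\|w\|_{H^j}\le C(\|g\|_{H^j}+\|w\|_{H^{j-1}})$. Induction and the identity $2\epsilon\Delta w=aw-g$ then yield $\|w\|_*\le C\|g\|_{H^k}$.

Let $\|w\|_*,\|w'\|_*\le C_1\epsilon$ and $v=w-w'$. The difference of the $N_0$ terms has $H^k$ norm at most $C\epsilon\|v\|_{H^k}$. The difference of the $N_1$ terms is $b_0v+b_1\cdot\nabla v+b_2:\nabla^2v$, where $\|b_i\|_{H^k}\le C$ and $\|b_2\|_\infty\le C\epsilon$. The product estimate $\|gg'\|_{H^k}\le C(\|g\|_\infty\|g'\|_{H^k}+\|g\|_{H^k}\|g'\|_\infty)$ and interpolation give
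$$\|\mathcal N(w)-\mathcal N(w')\|_{H^k}\le C\epsilon\big(\|v\|_{H^{k+1}}+\epsilon\|v\|_{H^{k+2}}\big)\le C\sqrt\epsilon\,\|v\|_* .$$
Also $\|\mathcal N(0)\|_{H^k}\le C\epsilon$. For $C_1$ large and then $\epsilon$ small, $(a-2\epsilon\Delta)^{-1}\mathcal N$ is therefore a contraction of the ball $\|w\|_*\le C_1\epsilon$. Its fixed point is $O(\epsilon)$ in $C^4$ by Sobolev embedding, and smooth by elliptic regularity. ∎

*Proof of Proposition 1.* Let $A^*$ be the deformation of $\{\Lambda\le0\}$ bounded by $\Sigma$. Fix $r$, independent of $\epsilon$, such that on $\{|u|\le3r\}$ the function $u$ is smooth and bounded in $C^3$, and $n\cdot\nabla\Lambda\ge c$. Take $\epsilon<r/2$.

Let $e:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-r,r]$, and supported in $(-2r,2r)$. For small $\epsilon$, the maps $\Phi_\pm(x)=x\pm(\epsilon-\tau)e(u(x))n(x)$ are diffeomorphisms of $\mathbb R^d$. Define
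$$q_0=(\rho_0\circ\Phi_+)\det D\Phi_+,\qquad q_1=(\rho_1\circ\Phi_-)\det D\Phi_-,$$
$$F^+(x)=\sup_{B(\Phi_+(x))}F,\qquad F^-(x)=\inf_{B(\Phi_-(x))}F .$$
Both balls contain $x$, so $F^-\le F\le F^+$. Changing variables gives
$$\eta(F)=\int\big[q_0F+q_1(1-F)\big]+\int\big[q_0(F^+-F)+q_1(F-F^-)\big].\tag{2}$$

First take $\tau=0$. On $\{|u|\le2r\}$, the function $\log(q_0/q_1)$ is within $O(\epsilon)$ of $\Lambda$ in $C^1$, and it vanishes on $\Sigma$ by (1). Hence $(q_0-q_1)/u$ lies between two positive constants there. Elsewhere $q_0-q_1=\rho_0-\rho_1$ has the sign of $u$. The first integral in (2) thus equals
$$\int\min(q_0,q_1)+\int|q_0-q_1|\,|F-f^*|.\tag{3}$$

Let $F$ be as in (a). If $|u(x)|\le r$, then $B(\Phi_+(x))\subset\{u\ge u(x)\}$ and $B(\Phi_-(x))\subset\{u\le u(x)\}$. If $u(x)>r$, the first ball lies in $\{u>r/2\}$. If $u(x)<-r$, the second lies in $\{u<-r/2\}$. Consequently, $F^+=F^-$ on $\{|u|>\beta\}$, and $F^+-F^-\le4D$ elsewhere.

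For $F=f^*$, the second integral in (2) therefore vanishes. This proves $\eta^*=\eta(f^*)=\int\min(q_0,q_1)$. Parts (a) and (b) now follow from (2) and (3). When $\epsilon=0$, the second integral always vanishes.

For general $\tau$, the functions $q_y$ change by $O(\tau)$ in $L^1$ and stay bounded below on $\{|u|<r\}$. The first integral in (2) is then at least $\eta^*-C\tau$, which proves (c). ∎

### A.2 Proof of Theorem 2

At a point of $A^*$ farthest from the origin, all principal curvatures of $\Sigma$ are positive. Choose orthogonal coordinates $(s,z)\in\mathbb R^m\times\mathbb R$ in which, locally, $A^*=\{z\ge\varphi(s)\}$. Choose a small ball $U\subset\mathbb R^m$ and $\kappa>0$ with $\nabla^2\varphi\succeq2\kappa I$ on $2U$.

Write $[s,t]=(s,\varphi(s)+t)$. This change of coordinates preserves volume. For $s\in2U$ and small $|t|$,
$$u[s,0]=0,\qquad\partial_tu[s,t]\le-c,\qquad|\nabla_su[s,t]|\le C|t|.\tag{4}$$
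Fix a smooth probability density $\chi$ with compact support in $U$.

#### A.2.1 A Useful Lemma

The lemma limits how quickly an REC of small members can change its average vote across a curved surface.

**Lemma 2.** *Let $\psi$ be smooth with $\nabla^2\psi\succeq\kappa I$ on $U$. For every REC with members of size $N$ and every $\theta>0$,*
$$\int\chi(s)\big[F(s,\psi(s)+\theta)-F(s,\psi(s))\big]ds\le C\theta N^{2/m},$$
*where $C$ is independent of $\psi$.*

*Proof.* By linearity, it suffices to treat one member. For a cell $P$ with label 0, let $E_t=\{s\in U:(s,\psi(s)+t)\in P\}$. The left side is the sum over these cells of $\int_{E_0}\chi-\int_{E_\theta}\chi$. Cells with $|E_0|=0$ contribute at most zero. For the others we claim that
$$\int_{E_0}\chi-\int_{E_\theta}\chi\le C\theta|E_0|^{1-2/m}.\tag{5}$$
The sets $E_0$ are disjoint and $m\ge2$, so (5) and Hölder's inequality prove the lemma.

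The set $E_0$ contains two points at distance at least $c|E_0|^{1/m}$. Let $o=(s_o,z_o)\in P$ be the midpoint of the corresponding points on the graph of $\psi$. Strong convexity gives
$$D:=z_o-\psi(s_o)\ge c|E_0|^{2/m}.$$
If $\theta\ge D/2$, then (5) is immediate. Assume $\theta<D/2$.

For $s\in U$, parametrize the segment from $o$ to $(s,\psi(s))$ by $\lambda\in[0,1]$. Its height above the graph of $\psi$ is concave in $\lambda$, with end values $D$ and 0. It therefore equals $\theta$ at a unique $\lambda(s)$, and $\lambda(s)\ge1-\theta/D$. Since $P$ is convex, the map $T(s)=s_o+\lambda(s)(s-s_o)$ sends $E_0$ into $E_\theta$.

Along a ray from $s_o$, regard $\psi$ as a function of the radius $R$. The image radius $R'=\lambda R$ satisfies
$$\frac{\psi(R')+\theta-z_o}{R'}=\frac{\psi(R)-z_o}{R}.$$
The function $g(R)=z_o-\psi(R)+R\psi'(R)$ is nondecreasing, with $g(0)=D>\theta$. Differentiating gives
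$$\frac{dR'}{dR}=\lambda^2\frac{g(R)}{g(R')-\theta}\ge\lambda^2 .$$
Thus $T$ is injective, with Jacobian at least $\lambda^{m+1}\ge1-(m+1)\theta/D$. Also $\chi(T(s))\ge\chi(s)-C\theta/D$. Changing variables yields $\int_{E_\theta}\chi\ge\int_{E_0}\chi-C|E_0|\theta/D$, which implies (5). ∎

#### A.2.2 Main Proof

Put $\gamma^2=\eta(F)-\eta^*$. Apply Lemma 2 with $\psi=\varphi-t$ and $\theta=2t$. For $0<t\le cN^{-2/m}$, it gives
$$\int\chi(s)\big(1-F[s,t]+F[s,-t]\big)ds\ge\tfrac12 .$$
Multiplying by $t$, integrating, and using Proposition 1(b) proves the first assertion:
$$\gamma\ge cN^{-2/m}.\tag{6}$$

Now let $\epsilon>0$. Write $F=\sum_{j=1}^L\pi_j\mathbb 1_{A_j}$, where $A_j=\{F\ge v_j\}$ and $\pi_j=v_j-v_{j-1}$. Below, probabilities and expectations refer to independent $j\sim\pi$ and $s\sim\chi$. We will show that most of the change in $F$ occurs within $L$ curved shells of thickness $O(\gamma^2)$.

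We choose constants $K,K_1,K_2\ge1$ in this order. We may assume that $\gamma$ is small relative to them, since otherwise the theorem is trivial.

**Step 1: Level sets have thin transitions.** Let $b=K\gamma$. For $s\in U$, consider the points $[s',t]$ with $|s'-s|\le\gamma$ and $|t|\le b$. Let $\underline H_j(s)$ be the infimum of $t$ over such points in $A_j$, or $b$ if there are none. Let $\overline H_j(s)$ be the supremum of $t$ over such points outside $A_j$, or $-b$ if there are none. Put $I_j(s)=[\underline H_j(s),\overline H_j(s)]$. Within this column, points below $I_j(s)$ are outside $A_j$ and points above it are inside.

Let $x=[s,t]$ and $x'=[s',t']$ lie in the column, with $t'\le t$. Then $|x'-x|\le C_K\gamma$, and (4) gives $u(x')-u(x)\ge-C_K\gamma^2$. By Taylor's theorem, $n(x)\cdot(x'-x)\ge-C_K\gamma^2$. Hence
$$|x'-x-(\epsilon-\tau)n(x)|^2\le(\epsilon-\tau)^2+C_K\gamma^2\le\epsilon^2$$
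for a suitable $\tau=O(\gamma^2)$. Thus $x'\in B(x+(\epsilon-\tau)n(x))$. Symmetrically, $t'\ge t$ implies $x'\in B(x-(\epsilon-\tau)n(x))$.

The integrand of Proposition 1(c) at $[s,t]$ is therefore at least $\sum_j\pi_j\mathbb 1\{t\in\operatorname{int}I_j(s)\}$. It follows that
$$\mathbb E|I_j(s)|\le C_K\gamma^2.\tag{7}$$

**Step 2: Transitions lie near Lipschitz graphs.** Mollify the function $s\mapsto b-\int_{-b}^b\mathbb 1_{A_j}[s,t]\,dt$ at radius $\gamma$, and call the result $H_j$. All values averaged at $s$ lie in $I_j(s)$. Hence $H_j(s)\in I_j(s)$ and $|\nabla H_j(s)|\le C|I_j(s)|/\gamma$.

We use the standard Lipschitz truncation lemma (cf. Evans & Gariepy, 1992, §6.6). For a smooth $H$ on a ball $U$ and $\lambda>0$, some $\lambda$-Lipschitz function on $\mathbb R^m$ agrees with $H$ on $U$ outside a set of measure at most $C\lambda^{-1}\int_U|\nabla H|$. Apply it to $H_j$ with $\lambda=K_1\gamma$, and clip the result to $[-b/2,b/2]$ to obtain $S_j$.

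Call $(j,s)$ *good* if $|I_j(s)|\le K_1\gamma^2$ and $S_j(s)=H_j(s)$. This can fail in two ways.

- We have $|I_j(s)|\le K_1\gamma^2$ but $|H_j(s)|>b/2$. Then $\mathbb 1_{A_j}[s,t]\ne f^*[s,t]$ throughout $0<t<b/4$ or throughout $-b/4<t<0$. Since $|F-f^*|=\sum_j\pi_j|\mathbb 1_{A_j}-f^*|$, Proposition 1(b) bounds the probability by $C/K^2$.
- The interval is longer than $K_1\gamma^2$, or the Lipschitz truncation changes $H_j(s)$. By (7), this has probability at most $C_K/K_1$.

Choose $K$ and then $K_1$ so that good pairs have probability at least $3/4$ and $\mathbb E|I_j(s)|\le K_1\gamma^2$.

**Step 3: Disjoint convex shells cover the graphs.** Put $\sigma=K_1K_2\gamma^2$ and $\theta=5\sigma$. Sort the $S_j$ pointwise as $S_{(1)}\le\dots\le S_{(L)}$, and define
$$T_1=S_{(1)},\qquad T_l=\max\{S_{(l)},\,T_{l-1}+2\theta\}.$$
All these functions are $K_1\gamma$-Lipschitz, so they vary by at most $\sigma$ over distance $K_2\gamma$. Let $\widetilde T_l$ be the mollification of $T_l$ at radius $K_2\gamma$. For $K_2$ large,
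$$|\widetilde T_l-T_l|\le\sigma,\qquad\widetilde T_l\ge\widetilde T_{l-1}+2\theta,\qquad\|\nabla^2\widetilde T_l\|\le CK_1/K_2\le\kappa .$$
The intervals $J_l(s)=[\widetilde T_l(s)-\theta,\widetilde T_l(s)+\theta]$ have disjoint interiors.

If $4L\theta>b$, then $L\gamma\ge c$, and (6) gives $\gamma^2\ge c\gamma/L\ge cN^{-2/m}/L$, as required. We may therefore assume $4L\theta\le b$. Then every $J_l(s)$ lies in $[-b,b]$.

We claim that $\bigcup_lJ_l(s)$ contains every point within $2\sigma$ of some $S_j(s)$. Suppose that $\widetilde T_{l-1}(s)+\theta<t<\widetilde T_l(s)-\theta$. Then $T_l(s')>T_{l-1}(s')+2\theta$ for some $s'$ within $K_2\gamma$ of $s$, so $T_l(s')=S_{(l)}(s')$. Consequently,
$$S_{(l)}(s)\ge\widetilde T_l(s)-3\sigma>t+2\sigma,\qquad S_{(l-1)}(s)\le\widetilde T_{l-1}(s)+\sigma<t-2\sigma .$$
The first estimate also handles $t$ below $J_1(s)$, and the second handles $t$ above $J_L(s)$. This proves the claim.

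**Step 4: Counting crossings.** Define
$$X_j(s)=\sum_{l=1}^L\Big(\mathbb 1_{A_j}[s,\widetilde T_l(s)+\theta]-\mathbb 1_{A_j}[s,\widetilde T_l(s)-\theta]\Big).$$
The sum telescopes on each connected component of $\bigcup_lJ_l(s)$. For a good pair, $I_j(s)$ lies in the interior of one component, so $X_j(s)=1$.

For any pair, a summand equals $-1$ only if $J_l(s)\subset I_j(s)$. Hence $X_j(s)\ge-|I_j(s)|/(2\theta)$, and $\mathbb EX_j(s)\ge\frac34-\frac1{10}>\frac12$.

On the other hand, Lemma 2 applies to each $\psi=\varphi+\widetilde T_l-\theta$. It gives
$$\mathbb EX_j(s)=\sum_{l=1}^L\int\chi(s)\big(F[s,\widetilde T_l(s)+\theta]-F[s,\widetilde T_l(s)-\theta]\big)ds\le CL\theta N^{2/m}.$$
Since $\theta=O(\gamma^2)$, we conclude that $\gamma^2\ge cN^{-2/m}/L$. ∎

### A.3 Proofs of Theorems 4 and 1

Call $V\subset[0,1)^{J+1}$ *basic* if it is defined by interval constraints on $\nu_0,\dots,\nu_J$ and on $\nu_1+\dots+\nu_J$.

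**Lemma 3.** *There are $M$ points in $[0,1)^{J+1}$ such that the fraction lying in any basic set differs from its volume by at most $D_M:=C\log^{J+2}(2M)/M$.*

*Proof.* We use the classical halving argument (Matoušek, 1999). Appending the coordinate $\nu_1+\dots+\nu_J$ turns basic sets into axis-parallel boxes in $\mathbb R^{J+2}$. By Nikolov (2017), any $2k$ points in $\mathbb R^{J+2}$ can be two-colored with imbalance $O(\log^{J+2}(2k))$ in every box. Recoloring that many points makes the two classes equal in size. Keeping one class changes each empirical fraction by $O(\log^{J+2}(2k)/k)$.

Start with $2^iM$ points whose error is at most $1/M$. Such points exist for large $i$ by the uniform law of large numbers. Halve $i$ times and sum the errors. ∎

*Proof of Theorem 4.* **Size.** There are $O(h^{-m})$ active cubes. On each shifted active cube, every floor in Step 4 of the algorithm is a step function of $a_j\cdot x$ with $O(1)$ steps. The cube therefore splits into $O(1)$ cells of constant label.

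Within a fixed large cube, merge the inactive cubes into maximal dyadic cubes. At side $2^ih$ there are $O((2^ih)^{-m})$ of these, because their parents contain active cubes. The label is constant on each. The exterior needs $2d$ further cells, so the total is $O(h^{-m})$.

**Risk.** Writing $\{\cdot\}$ for the fractional part, the test in Step 4 of the algorithm is
$$P_Q(x)\le\beta\sum_{j=1}^J\big\{\psi_{Q,j}(a_j\cdot x)/\beta+\nu_j\big\}.$$
Every member thus agrees with $f^*$ where $|u|>(J+1)\beta$.

Fix $x$ in the remaining strip. As $\nu_0$ varies, $Q$ ranges over at most $d+1$ cubes, all active. For uniformly random $\nu$, the fractional parts are independent and uniform given $\nu_0$. Let $G(t)$ be the probability that a sum of $J$ independent uniform variables is at least $t$. This function is nonincreasing and 1-Lipschitz. The set of $\nu$ producing label 1 therefore has volume $G(u(x)/\beta)+O(h^2)$.

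That set is a disjoint union of at most $(d+1)2^J$ basic sets. Lemma 3 gives
$$|F(x)-G(u(x)/\beta)|\le C(D_M+h^2),$$
and Proposition 1(a) yields both risk bounds.

Finally, if $x$ lies on a member's decision boundary, then $x$ is in the strip. Moreover, one of $\nu_0,\dots,\nu_J,\sum_{j\ge1}\nu_j$ takes one of $O(1)$ values determined by $x$. These conditions define basic sets of volume zero. Relabeling boundaries thus changes $F(x)$ by only $O(D_M)$. ∎

*Proof of Theorem 1.* The lower bounds follow from Theorem 2 with $L=M$. The upper bounds follow from Theorem 4 with dyadic $h\asymp N^{-1/m}$ and $k_d=J+2$. Bounded $N$ is covered by enlarging $C$. ∎

### A.4 Proof of Theorem 3

Fix an integer $p\ge3$, on which constants may now depend. For a large integer $k$, put $\beta=2^{-k}$ and $\lambda=\beta^{1/p}$. Let $G(t)=1/(1+e^t)$. Each derivative of $G$ is bounded in absolute value by a constant times $G(1-G)$.

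**Cells.** Use dyadic cubes of side $h\asymp\lambda\sqrt\beta$, with active cubes defined as in Section 5. On an active cube $Q$ with center $x_Q$, the affine Taylor polynomial $\ell_Q$ of $u$ satisfies $|u-\ell_Q|\le\beta$. All members output $f^*$ on inactive cubes and wherever $|\ell_Q|>(k+1)\beta$. At such points, $|f^*-G(u/\beta)|\le e^{-k}\le\beta$. Cut the rest of each active cube into $O(k/\lambda)$ slices, on each of which $\ell_Q$ is within $\lambda\beta$ of a constant $\ell_0$.

**Ridge expansion.** On a slice, use the affine variables
$$z_0=(\ell_Q(x)-\ell_0)/\beta,\qquad z'=(x-x_Q)/\sqrt\beta .$$
Then $z=(z_0,z')$ has norm $O(\lambda)$, and $u/\beta=\ell_0/\beta+z_0+R(z')$. Here $R(0)=0$, and the derivatives of $R$ up to order $p$ are bounded independently of $\beta$.

Let $G_0=G(\ell_0/\beta)$. The Taylor polynomial of $G(u/\beta)$ in $z$ of degree $p-1$ has error $O(\lambda^p)=O(\beta)$. Its nonconstant coefficients are $O(G_0(1-G_0))$. Fix directions $a_1,\dots,a_J\in\mathbb R^{d+1}$ whose powers span the forms of each degree below $p$. We obtain
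$$G(u/\beta)=\frac1J\sum_{j=1}^JF_j+O(\beta),\qquad F_j=G_0+\phi_j(a_j\cdot z).$$
Each $\phi_j$ is a polynomial of degree below $p$, with $|\phi_j|\le C\lambda G_0(1-G_0)$ on the slice. For large $k$, this ensures $0<F_j<1$.

**Members.** For $j\le J$ and $i\le k$, let member $(j,i)$ output the binary digit $\lfloor2^iF_j\rfloor\bmod2$ on each slice. Sample it with probability $2^{-i}/(J(1-2^{-k}))$. Unlike Algorithm 1, this construction relies on the stated labels at cell boundaries.

We have $F=G(u/\beta)+O(\beta)$ everywhere, and $F=f^*$ on $\{|u|>(k+2)\beta\}$. By Proposition 1(a), the excess risk is $O(k^2\beta^2)$.

Each digit divides a slice into $O(2^k)$ slabs of constant label. Merging the inactive cubes as before, each member has size
$$O\big(h^{-m}(k/\lambda)2^k\big)=O\big(k\,\beta^{-(d+1)/2-d/p}\big).$$
Take the largest $k$ for which this bound is at most $N$. There are $Jk=O(\log N)$ members. The exponent of the excess risk, $2/\big((d+1)/2+d/p\big)$, tends to $4/(d+1)$ as $p\to\infty$. Choosing $p$ large in terms of $\zeta$ absorbs the logarithmic factors and completes the proof. ∎
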